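# An Exact Small-Gain Law for Combining Design Approximations in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design approximations are often accepted one at a time, because each costs little. We determine when they can be deployed together. Consider a continuous-time, possibly time-varying, linear quadratic regulator with $n$ states, and linear errors added to its optimal state feedback. Suppose that error $i$ alone multiplies the optimal cost by at most $1+\epsilon_i$, from every initial time and state. We prove that the combined policy is stabilizing if
$$\sum_i\Big[1-\big(\sqrt{1+\epsilon_i}-\sqrt{\epsilon_i}\big)^{2n}\Big]<1,$$
and we bound its cost. The threshold is exact: whenever the sum exceeds one, there is a time-invariant, single-input counterexample. We also give a dimension-free condition that depends logarithmically on the spread of time scales. Finally, for time-invariant problems, we show that arbitrary switching among constant gains with relative gap at most $1/(25n^2)$ is stable, and that the order $n^{-2}$ is optimal.

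## I. Introduction

A controller that runs in real time usually results from several approximations, such as a reduced model, a finite horizon, a sampling time, and a truncated solver. Verhoek and Matni [1] analyze these jointly. They write the deployed policy as a baseline plus one error per approximation, assign a sector gain to each error, and impose a small-gain condition on the sum of the gains.

That analysis goes from policy errors to performance. An engineer often has the opposite information, namely that each approximation costs little. If each error alone raises the cost by at most one percent, what can the errors do together? For two linear errors in a linear quadratic regulator (LQR), the answer is that their sum is always stabilizing with up to three states, and can be destabilizing with four.

*Related work:* The exactly optimal regulator has plant-independent robustness margins [2], [3]. For approximate regulators, perturbation results bound the cost in terms of model or policy errors, with constants that depend on the plant [1], [4]–[6]. The set of stabilizing gains is nonconvex [7], so some restriction on combining designs is to be expected. We are not aware of an earlier condition that uses only the individual costs and the order.

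The closest technical results come from model reduction. The norm of a stable, strictly proper, time-invariant system is at most twice the sum of its Hankel singular values [8], [9]. Green's relative error bound [10] has the form $\prod_j\frac{1+\sigma_j}{1-\sigma_j}-1$, and for constant data our Theorem 1 should be regarded as a version of it. Sampled policies, however, are time-varying, and the time-varying truncation bounds of [11] deteriorate when the singular values oscillate. Our bound has no such loss. Its proof uses the matrix geometric mean [13], and is motivated by the dissipativity of time-varying balanced realizations [12].

*Contributions:* We convert the performance gap of a linear, possibly time-varying, policy error into a gain bound (Theorem 1). This gives a small-gain condition and a cost bound for any number of such errors, together with one nonlinear sector-bounded error (Theorem 2). We show that the threshold in this condition is exact for every order and every list of gaps (Theorem 3). Propositions 1 and 2 treat bounded time-scale separation and switching between designs.

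*Notation:* We write $|x|$ for the Euclidean norm and $|x|_M=(x^\top Mx)^{1/2}$. For an input signal $v$, $\|v\|^2=\int|v_t|_{R_t}^2\,dt$ on the interval under consideration. Time subscripts are often suppressed. Proofs are given in the appendices.

## II. Problem Formulation

We consider the system and stage cost
$$\dot x=A_tx+B_tu,\qquad c_t(x,u)=|x|_{Q_t}^2+|u|_{R_t}^2,\qquad x\in\mathbb R^n, \tag{1}$$
with any number of inputs. All coefficients are bounded and piecewise continuous on $[0,\infty)$, and $Q,R$ are uniformly positive definite. We assume that
$$-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q$$
has a bounded, uniformly positive definite solution. For constant data, this holds if $(A,B)$ is stabilizable, and $P$ is then constant.

The baseline is the optimal gain $K_\star=-R^{-1}B^\top P$, with $A_\star:=A+BK_\star$. Its cost from $x_t=\xi$ is $J^\star(t,\xi)=|\xi|_{P_t}^2$. Completing the square shows that every trajectory of (1) satisfies
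$$\tfrac{d}{dt}|x|_P^2=|d|_R^2-c_t(x,u),\qquad d:=u-K_\star x. \tag{2}$$
The excess cost of a decaying trajectory is therefore $\|d\|^2$.

### A. Design Approximations

A *policy error* $\Delta$ defines the policy $u=K_\star x+\Delta(t,x)$, whose infinite-horizon cost we denote by $J_\Delta(t,\xi)$. The error is *linear* if $\Delta(t,x)=\Delta_tx$, with $\Delta_t$ bounded and piecewise continuous. It is *stabilizing* if the closed loop is uniformly exponentially stable. Its *relative performance gap* is
$$\mathcal E(\Delta):=\sup_{t\ge0,\ \xi\ne0}\frac{J_\Delta(t,\xi)-J^\star(t,\xi)}{J^\star(t,\xi)},$$
with $\mathcal E(\Delta)=\infty$ if $\Delta$ is not stabilizing.

**Remark 1.** Time-varying errors cover the LQR designs of [1]. As observed there, a held input $u=Kx_{j\tau}$ gives $x_{j\tau+s}=G(s)x_{j\tau}$ for a matrix $G(s)$. If $G$ is invertible on $[0,\tau]$, then $u=KG(s)^{-1}x$ along undisturbed trajectories. Under this condition, each term in the policy decomposition of [1] is represented by a linear error, and the sum of these errors reproduces the undisturbed deployed trajectories.

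### B. Problem Statement

Let $\Delta_1,\dots,\Delta_k$ be linear errors with $\mathcal E(\Delta_i)\le\epsilon_i$. Knowing only $n$ and the $\epsilon_i$, we want to decide whether $\Delta_1+\dots+\Delta_k$ must be stabilizing, and to bound its gap.

**Remark 2.** No such guarantee exists for nonlinear errors. Take $\dot x=u$ and $Q=R=P=1$. Let $\Delta(x)=x\psi(x)/2$, where $\psi$ is a smooth bump with range $[0,1]$, supported in $[1,1+\delta]$, and $\delta\le1$. The excess cost is zero for $\xi\le1$, and otherwise at most $\int_1^{1+\delta}\frac{\Delta^2}{x-\Delta}dx\le\delta$. Thus $\mathcal E(\Delta)\le\delta$, but $\Delta+\Delta$ creates a nonzero equilibrium.

## III. From Performance Gaps to a Small-Gain Condition

### A. A Converse Gain Bound

From the viewpoint of one error $\Delta$, all other errors form an input disturbance $w$:
$$\dot x=(A_\star+B\Delta)x+Bw. \tag{3}$$

**Definition 1.** A stabilizing linear error $\Delta$ has *level* $L\in[0,1)$ if every trajectory of (3), on every interval $[t_0,t_1]$, satisfies
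$$\|\Delta x\|\le\sqrt{\mathcal E(\Delta)}\,|x_{t_0}|_P+\frac{L}{1-L}\|w\|. \tag{4}$$

An error with level $L$ also has every level in $[L,1)$. Although the gap concerns only undisturbed trajectories, it determines a level. Define
$$\ell_n(\epsilon):=1-\big(\sqrt{1+\epsilon}-\sqrt\epsilon\big)^{2n}=1-e^{-2n\operatorname{arsinh}\sqrt\epsilon}\ \le\ 2n\sqrt\epsilon .$$

**Theorem 1.** *Let $\Delta$ be a stabilizing linear error, and write $J_\Delta(t,\xi)=\xi^\top\hat P_t\xi$. Let $1+\lambda_j(t)$, $j=1,\dots,n$, be the eigenvalues of $P_t^{-1}\hat P_t$, and set*
$$r:=\sup_{t\ge0}\ 2\sum_{j=1}^n\operatorname{arsinh}\sqrt{\lambda_j(t)}.$$
*Then $\Delta$ has level $1-e^{-r}$. In particular, if $\mathcal E(\Delta)\le\epsilon$, then $\Delta$ has level $\ell_n(\epsilon)$.*

The bound involves no condition number, decay rate, or rate of time variation.

### B. Combining the Errors

We now deploy all errors at once, and allow one further measurable perturbation $y_0$, which may be nonlinear:
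$$u=K_\star x+\sum_{i=1}^k\Delta_ix+y_0,\qquad |y_0|_R^2\le L_0^2\,c_t(x,u). \tag{5}$$
For constant weights, the sector bound $|y_0|\le\hat L|x|$ of [1] implies this inequality with $L_0=\hat L\sqrt{\lambda_{\max}(R)/\lambda_{\min}(Q)}$. An actuator error $y_0=\theta u$ satisfies it with $L_0=|\theta|$.

**Theorem 2.** *Let $\Delta_1,\dots,\Delta_k$ be linear errors with $\mathcal E(\Delta_i)\le\epsilon_i$ and levels $L_i$. One may always take $L_i=\ell_n(\epsilon_i)$. If*
$$L:=L_0+L_1+\dots+L_k<1, \tag{6}$$
*then the trajectories of (1), (5) decay exponentially with uniform constants. Their cost from any initial time and state satisfies*
$$J\le(1+\mathcal B^2)J^\star,\qquad \mathcal B:=\frac{L_0+\sum_{i=1}^k(1-L_i)\sqrt{\epsilon_i}}{1-L}. \tag{7}$$

For $k=0$, condition (6) is the classical LQR margin [2], [3]. For $k=1$, it gives a guaranteed margin for *nearly* optimal regulators: a linear policy with gap at most $\epsilon$ tolerates every perturbation with $L_0<(\sqrt{1+\epsilon}-\sqrt\epsilon)^{2n}$.

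### C. The Design Meta-Problem in Terms of Gaps

For LQR problems, Theorem 2 gives a version of the Design Meta-Problem of [1] in which each approximation is specified by a cost budget. One minimizes $\mathcal B$ subject to the compute constraint and to $\sum_i\ell_n(\epsilon_i)<1$. For $k\ge2$ equal budgets, the stability constraint becomes
$$\epsilon<\sinh^2\!\Big(\frac1{2n}\log\frac k{k-1}\Big). \tag{8}$$
For $k=2$ and $\epsilon=0.01$, this holds exactly when $n\le3$.

## IV. Sharpness and Extensions

### A. The Threshold Is Exact

**Theorem 3.** *Fix $n,k\ge1$, gaps $\epsilon_1,\dots,\epsilon_k>0$, and $L_0\in[0,1)$. Set $L_i=\ell_n(\epsilon_i)$, and define $L$ as in (6). Consider controllable, time-invariant, single-input problems of order $n$, with constant linear errors satisfying $\mathcal E(\Delta_i)\le\epsilon_i$.*

*(i) If $L>1$, there is such a problem, and a $\theta$ with $|\theta|=L_0$, for which (5) with $y_0=\theta u$ has an exponentially growing trajectory.*

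*(ii) If $L<1$ and $L_0=0$, the supremum of $\mathcal E(\sum_i\Delta_i)$ over these problems and errors is at least*
$$\frac{1-L}{1-L+2\sum_i\sqrt{\epsilon_i}}\ \mathcal B^2 .$$

Time variation and additional inputs therefore do not lower the threshold. The cost bound (7) is also asymptotically exact as $n\to\infty$, with $L_0=0$ and the other levels fixed. We make no claim about the boundary $L=1$. Exactness refers to all linear errors with the given gaps, and errors produced by a particular approximation scheme may behave better.

### B. Bounded Time-Scale Separation

The examples in Theorem 3 have widely separated modes. The next result shows that a wide spread of time scales is necessary for small gaps to cause instability. Choose $\beta\ge\alpha>0$ such that $Q\succeq\alpha P$ and $B^\top PB\preceq\beta R$ at all times. Here $\alpha$ is a decay rate of the baseline and $\beta$ measures its bandwidth. Set $\kappa:=\beta/\alpha$.

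**Proposition 1.** *A linear error with gap at most $\epsilon$ has level $(5+\log_2\kappa)\sqrt\epsilon$, provided this number is below one. Conversely, for every $n$ there is a time-invariant problem of order $n$ with $\kappa=2\cdot4^n$, and two constant errors with gaps at most $8/n^2$, whose sum is not stabilizing.*

Consider all problems of order at most $n$ and ratio at most $\kappa$, where $\kappa\ge8$. By Theorem 2 and Proposition 1, the gap below which any two linear errors can be combined is $1/\min\{n,\log\kappa\}^2$, up to absolute constants.

### C. Switching Between Designs

A processor with varying load may alternate between designs. For constant gains, a single pointwise sector contains all sufficiently good designs, which gives a converse to the sector hypothesis of [1].

**Proposition 2.** *Let the problem be time-invariant. Let $Y$ solve $A_\star Y+YA_\star^\top+P^{-1}=0$, and set $\Omega:=(4nY)^{-1}$.*

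*(i) Every policy error satisfying $|\Delta(t,x)|_R\le L|x|_\Omega$ with $L<1$ is stabilizing.*

*(ii) Every constant linear error with gap $\epsilon\le1/(25n^2)$ satisfies $|\Delta x|_R\le4n\sqrt\epsilon\,|x|_\Omega$. Hence arbitrary switching within the convex hull of these errors is exponentially stable.*

*(iii) For every even $n\ge4$, there is a two-input problem of order $n$, and two constant errors with gaps at most $9/n^2$, such that fast alternation between them is unstable.*

## V. Conclusions and Outlook

For linear errors in continuous-time LQR, the individual performance gaps and the plant order determine an exact worst-case small-gain threshold. An error with a small gap $\epsilon$ uses about $2n\sqrt\epsilon$ of a unit stability budget, and less when the spread of time scales is moderate.

Two questions remain. The first is the exact constant in the switching threshold of Proposition 2. The second is the corresponding law for policies with internal state, such as warm-started solvers.

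## Appendix A. Proofs for Section III

In both appendices, we replace $u$ by $R^{1/2}u$ and thus assume $R=I$. The first lemma is a consequence of the classical Takenaka–Malmquist identity.

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_n\in(0,1)$ and $1+\gamma=\prod_j\frac{1+\sigma_j}{1-\sigma_j}$. There are $\phi_1,\dots,\phi_n,a,b\in\mathbb R^n$ such that*
$$\phi_j^\top\phi_l=\frac1{\sigma_j+\sigma_l},\qquad a^\top\phi_j=1,\qquad b^\top\phi_j=\frac1{1-\sigma_j},$$
$$|a|^2\le\gamma,\qquad a^\top b=\gamma,\qquad 2|b|^2=\gamma^2+2\gamma .$$

*Proof.* Let $\Theta_j(z)=\prod_{l\le j}\frac{z-\sigma_l}{z+\sigma_l}$, and let $\phi(z)$ have entries $\sqrt{2\sigma_j}\,\Theta_{j-1}(z)/(z+\sigma_j)$. The identity
$$1-\frac{(z-\sigma)(z'-\sigma)}{(z+\sigma)(z'+\sigma)}=\frac{2\sigma(z+z')}{(z+\sigma)(z'+\sigma)}$$
gives, by telescoping,
$$(z+z')\,\phi(z)^\top\phi(z')=1-\Theta_n(z)\Theta_n(z').$$
Set $\phi_j=\phi(\sigma_j)$, $b=-\phi(-1)$, and $a=\lim_{z\to\infty}z\phi(z)$. Then $a^\top\phi(z')=1-\Theta_n(z')$. All the equalities follow from $\Theta_n(\sigma_j)=0$ and $\Theta_n(-1)=1+\gamma$. Finally, $|a|^2=2\sum_j\sigma_j\le\log(1+\gamma)\le\gamma$. ∎

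*Proof of Theorem 1.* By (2), the free response of (3) contributes at most the first term of (4). By superposition, it suffices to prove $\|y\|\le(e^r-1)\|w\|$ for $y=\Delta x$ and $x_{t_0}=0$.

*Step 1: The storage function.* Let $K=K_\star+\Delta$ and $\hat A=A+BK$. For a symmetric matrix function $M$, define $\nabla M:=\dot M+\hat A^\top M+M\hat A$. Along (3),
$$\tfrac d{dt}x^\top Mx=x^\top(\nabla M)x+2w^\top B^\top Mx .$$
We have $\nabla\hat P=-Q-K^\top K$. By (2), we also have $\nabla(\hat P-P)=-\Delta^\top\Delta$ and $\hat P\succeq P$.

Fix $\eta>0$, and set $\Pi=(1+\eta)\hat P$ and $X=\Pi-P$. Then
$$0\prec X\prec\Pi,\qquad \nabla X\preceq-\Delta^\top\Delta,\qquad \nabla\Pi\preceq-K^\top K. \tag{9}$$
Let $Z=\Pi^{1/2}(\Pi^{-1/2}X\Pi^{-1/2})^{1/2}\Pi^{1/2}$ be the geometric mean of $X$ and $\Pi$. It is the unique positive definite solution of $Z\Pi^{-1}Z=X$, and it depends smoothly on $(X,\Pi)$. We use the storage function
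$$V=x^\top(X+Z)x .$$

*Step 2: Its derivative.* Fix a time at which the derivatives exist. After a constant change of state coordinates, we may assume that at this time $\Pi=I$ and $X=\Sigma^2$, where $\Sigma=\operatorname{diag}(\sigma_j)$ and $\sigma_j\in(0,1)$. Then $Z=\Sigma$ and $P=I-\Sigma^2$.

Applying $\nabla$ to $Z\Pi^{-1}Z=X$ gives
$$(\nabla Z)\Pi^{-1}Z-Z\Pi^{-1}(\nabla\Pi)\Pi^{-1}Z+Z\Pi^{-1}(\nabla Z)=\nabla X,$$
because the interior terms containing $\hat A$ cancel. At the chosen time, (9) therefore yields
$$(\nabla Z)\Sigma+\Sigma(\nabla Z)=\nabla X+\Sigma(\nabla\Pi)\Sigma\preceq-\Delta^\top\Delta-\Sigma K^\top K\Sigma. \tag{10}$$

Let $e_j$ denote the coordinate vectors, and set $f_j=x_j\Delta e_j$ and $g_j=\sigma_jx_jKe_j$. With the vectors of Lemma 1, define
$$\mathsf F=\sum_jf_j\phi_j^\top,\qquad \mathsf G=\sum_jg_j\phi_j^\top .$$
Note that $\mathsf Fa=y$. Multiplying (10) on both sides by $e^{-\Sigma s}$ and integrating over $s\ge0$ gives
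$$x^\top(\nabla Z)x\le-\sum_{j,l}\frac{f_j^\top f_l+g_j^\top g_l}{\sigma_j+\sigma_l}=-|\mathsf F|_{\rm F}^2-|\mathsf G|_{\rm F}^2,$$
where $|\cdot|_{\rm F}$ is the Frobenius norm. Since $B^\top P=\Delta-K$, we also have
$$B^\top(X+Z)x=\sum_j\frac{\sigma_jf_j-g_j}{1-\sigma_j}=(\mathsf F-\mathsf G)b-y .$$
Combining these two relations with $x^\top(\nabla X)x\le-|y|^2$ and completing squares,
$$\dot V\le-|y|^2-2w^\top y+2|b|^2|w|^2-|\mathsf F-wb^\top|_{\rm F}^2-|\mathsf G+wb^\top|_{\rm F}^2 .$$
Now $(\mathsf F-wb^\top)a=y-\gamma w$ and $|a|^2\le\gamma$, so $|\mathsf F-wb^\top|_{\rm F}^2\ge|y-\gamma w|^2/\gamma$. Dropping the square containing $\mathsf G$ and substituting $2|b|^2=\gamma^2+2\gamma$, we obtain
$$\dot V\le\gamma(1+\gamma)|w|^2-\Big(1+\frac1\gamma\Big)|y|^2. \tag{11}$$

*Step 3: Integration.* Inequality (11) is independent of coordinates, and its right-hand side increases with $\gamma=\gamma(t)$. It therefore holds almost everywhere with $\gamma_\eta:=\sup_t\gamma(t)$ in place of $\gamma$. Since $V(t_0)=0$ and $V\ge0$, integration gives $\|y\|\le\gamma_\eta\|w\|$.

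The numbers $\sigma_j^2/(1-\sigma_j^2)$ are the eigenvalues of $P^{-1}X$, which are $\lambda_j+\eta(1+\lambda_j)$. Consequently,
$$\log(1+\gamma(t))=2\sum_j\operatorname{arsinh}\sqrt{\lambda_j(t)+\eta(1+\lambda_j(t))}.$$
As $0\le\lambda_j(t)\le\mathcal E(\Delta)<\infty$, we have $\gamma_\eta\to e^r-1$ when $\eta\to0$. The same bound on $\lambda_j$ gives the last claim of the theorem. ∎

*Proof of Theorem 2.* Since $L_0<1$, (5) implies $|u|\le C|x|$, and hence $|\dot x|\le C'|x|$, for uniform constants $C,C'$. In particular, there is no finite escape.

Fix $[t_0,t_1]$. Set $y_i=\Delta_ix$ for $i\ge1$ and $N=\sum_{i=0}^k\|y_i\|$, so that $\|d\|\le N$. For each $i\ge1$, the state solves (3) with $\Delta=\Delta_i$ and $w=d-y_i$, where $\|w\|\le N-\|y_i\|$. Multiplying (4) by $1-L_i$ and rearranging gives
$$\|y_i\|\le(1-L_i)\sqrt{\epsilon_i}\,|x_{t_0}|_P+L_iN .$$
By (2) and (5), we also have $\|y_0\|\le L_0(|x_{t_0}|_P+N)$. Summing these inequalities yields $N\le\mathcal B|x_{t_0}|_P$. Integrating (2) and letting $t_1\to\infty$ proves (7).

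For exponential decay, let $I(t)=\int_t^\infty|x_s|^2ds$. Bound (7) gives $I(t)\le C''|x_t|^2=-C''\dot I(t)$, so $I$ decays exponentially. The bound $|\dot x|\le C'|x|$ gives $|x_t|^2\le2C'I(t)$, which completes the proof. ∎

## Appendix B. Proofs for Section IV

All the examples use one family of problems. For $h\in(0,1)$ and $\eta>0$, let
$$\mu_j=h^j,\qquad D=\operatorname{diag}(\mu_1,\dots,\mu_n),\qquad B_j=\sqrt{2\mu_j},\qquad W_{jl}=\frac{B_jB_l}{\mu_j+\mu_l},$$
$$P=(W+\eta I)^{-1},\qquad A=-D+BB^\top P,\qquad Q=2\eta PDP,\qquad R=1. \tag{12}$$
The pair $(-D,B)$ is controllable, so $W\succ0$ and $(A,B)$ is controllable. Since $DW+WD=BB^\top$, the matrix $P$ solves the algebraic Riccati equation, and $A_\star=-D$.

For $\operatorname{Re}q>0$, define the row vector $\Delta^q$ through the partial fraction expansion
$$F_q(s):=\prod_{j=1}^n\frac{s+q\mu_j}{s+\mu_j}=1-\Delta^q(sI+D)^{-1}B .$$
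The corresponding closed-loop poles are $-q\mu_j$, so $\Delta^q$ is stabilizing. For nonreal $q$, we regard the real and imaginary parts of the state as two copies of (12).

**Lemma 2.** *As $h,\eta\to0$, we have $\mathcal E(\Delta^q)\to|1-q|^2/(4\operatorname{Re}q)$.*

*Proof.* Taking residues gives
$$\Delta_j^q=(1-q)\sqrt{\mu_j/2}\;p_j,\qquad p_j=\prod_{l\ne j}\frac{q\mu_l-\mu_j}{\mu_l-\mu_j}\ \to\ q^{j-1}. \tag{13}$$
From the initial state $e_j$, the signal $\Delta^qx$ has Laplace transform
$$\frac{\Delta^q_j}{(s+\mu_j)F_q(s)}=\frac{(1-q)\sqrt{\mu_j/2}}{s+q\mu_j}\,m_j(s),\qquad m_j(s)=p_j\prod_{l\ne j}\frac{s+\mu_l}{s+q\mu_l}.$$
The function $m_j$ is bounded on the imaginary axis, uniformly for small $h$, and $m_j(\mathrm i\mu_j\omega)\to1$ for every $\omega\ne0$. By Plancherel's theorem and dominated convergence, the signal differs from $(1-q)\sqrt{\mu_j/2}\,e^{-q\mu_jt}$ by $o(1)$ in $L^2$.

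These $n$ exponentials have squared norm $|1-q|^2/(4\operatorname{Re}q)$ and pairwise inner products $O(\sqrt h)$. By (2), the Gram matrix of the $n$ signals is the excess cost matrix. It therefore tends to $|1-q|^2/(4\operatorname{Re}q)$ times the identity, while $P\to I$. ∎

*Proof of Theorem 3.* Choose $\epsilon_i'$ slightly below $\epsilon_i$, and set $q_i=(\sqrt{1+\epsilon_i'}-\sqrt{\epsilon_i'})^2$. Then
$$1-q_i=2\sqrt{q_i\epsilon_i'},\qquad 1-q_i^n=\ell_n(\epsilon_i').$$
By Lemma 2, the errors $\Delta_i=\Delta^{q_i}$ have gaps at most $\epsilon_i$ for all small $h,\eta$.

(i) Let $S(s)=1+K_\star(sI+D)^{-1}B$. Apply (2) to the equilibrium $d=1$, $x=D^{-1}B$, $u=S(0)$. This gives $S(0)^2=1-|x|_Q^2$, which tends to one as $\eta\to0$ with $h$ fixed. Take $\theta=L_0\operatorname{sign}S(0)$, and define
$$\chi(s)=1-\sum_i\big(1-F_{q_i}(s)\big)-\theta S(s).$$
Then $\chi(\infty)=1-\theta>0$. For $\epsilon_i'$ close to $\epsilon_i$ and $\eta$ small,
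$$\chi(0)=1-\sum_i\ell_n(\epsilon_i')-L_0|S(0)|<0 .$$
Thus $\chi(s)=0$ for some $s>0$. The signals $d=e^{st}$, $x=(sI+D)^{-1}Bd$, and $u=S(s)d$ then solve (1), (5) with $y_0=\theta u$.

(ii) Take $\theta=0$, and let $\chi_j=1-\sum_i(1-q_i^j)$. The sum of the errors is stabilizing by Theorem 2. From the initial state $e_n$, the transform of $d$ is
$$\hat d(s)=\frac{\sum_i\Delta_n^{q_i}}{(s+\mu_n)\chi(s)}.$$
For $\omega\ne0$, we have $F_q(\mathrm i\mu_n\omega)\to q^{n-1}\frac{\mathrm i\omega+q}{\mathrm i\omega+1}$ as $h\to0$. Together with (13), this gives
$$\sqrt{\mu_n}\,\hat d(\mathrm i\mu_n\omega)\to\frac{\chi_{n-1}-\chi_n}{\sqrt2\,(\mathrm i\omega\chi_{n-1}+\chi_n)} .$$
By Plancherel's theorem, Fatou's lemma, and $P\to I$,
$$\liminf_{h,\eta\to0}\ \mathcal E\Big(\sum_i\Delta_i\Big)\ge\frac{(\chi_{n-1}-\chi_n)^2}{4\chi_{n-1}\chi_n}.$$
The difference $\chi_{n-1}-\chi_n=2\sum_iq_i^{n-1/2}\sqrt{\epsilon_i'}$ lies between $2\sum_iq_i^n\sqrt{\epsilon_i'}$ and $2\sum_i\sqrt{\epsilon_i'}$. Use the lower estimate in the numerator and the upper estimate in the denominator. Letting $\epsilon_i'\to\epsilon_i$, so that $q_i^n\to1-L_i$ and $\chi_n\to1-L$, proves the claim. ∎

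*Proof of Proposition 1.* We use a dyadic argument of Rademacher–Menshov type. Let $\gamma_T$ be the supremum, over intervals of length $T$, of the gain from $w$ to $y=\Delta x$ in (3) with zero initial state. The coefficients are bounded, so $\gamma_T$ is finite and tends to zero with $T$. With $d=w+y$, we have
$$\tfrac d{dt}|x|_P^2\le|d|^2-\alpha|x|_P^2,\qquad \tfrac d{dt}|x|_P^2\le2x^\top PBd\le2\sqrt\beta\,|x|_P|d|. \tag{14}$$
Starting from zero, the state after time $T$ therefore satisfies $|x|_P\le\min\{1,\sqrt{\beta T}\}\|d\|$.

Split an interval of length $2T$ into halves. On the second half, separate the free response from the forced response. The free response contributes at most $\sqrt\epsilon$ times the $P$-norm of the midpoint state, so
$$1+\gamma_{2T}\le(1+\gamma_T)\big(1+\sqrt\epsilon\min\{1,\sqrt{\beta T}\}\big).$$
Fix $\nu=\lceil\log_2\kappa\rceil$ and $T=2^\nu/\beta$. Iterating from arbitrarily short intervals gives
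$$\log(1+\gamma_T)\le(\nu+1+\sqrt2)\sqrt\epsilon .$$

Next, split an interval of length $mT$ into $m$ equal blocks, starting at times $t_j$. Since $\alpha T\ge1$, (14) gives $\sum_j|x_{t_j}|_P^2\le\|d\|^2/(1-e^{-1})$. Separating the two responses on every block yields $\|y\|\le\gamma_T\|w\|+1.3\sqrt\epsilon\,\|d\|$. Hence, for every $m$,
$$\frac1{1+\gamma_{mT}}\ge\frac{1-1.3\sqrt\epsilon}{1+\gamma_T}\ge1-(5+\log_2\kappa)\sqrt\epsilon .$$
Adding the free response from the initial state proves (4).

For the converse, take $h=1/4$ and $\eta=1$ in (12). Since $W_{jj}=1$ and $0<W_{jl}\le2^{1-|j-l|}$, we have $W\preceq5I$ and $I/6\preceq P\preceq I$. We may therefore take $\alpha=4^{-n}/3$ and $\beta=2/3$.

Let $\Delta=B^\top/(4n)$. The function
$$\Delta(sI+D)^{-1}B=\frac1{2n}\sum_j\frac{\mu_j}{s+\mu_j}$$
has modulus at most $1/2$ on the closed right half-plane. Thus $\Delta$ is stabilizing, and its excess cost from $\xi$ is at most
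$$4\|\Delta e^{-Dt}\xi\|^2=\frac{|\xi|_W^2}{4n^2}\le\frac8{n^2}|\xi|_P^2 .$$
The same function equals $1/2$ at $s=0$, so $\Delta+\Delta$ places a pole at the origin. ∎

*Proof of Proposition 2.* (i) We use the Enns–Glover bound [8], [9]. For a stable, strictly proper system with real or complex coefficients and Gramians $W_c,W_o$, it states that the $H_\infty$ norm is at most $2\sum_j\sqrt{\lambda_j(W_cW_o)}$.

Apply this bound to $(A_\star,B,C)$, where $C=v^*Y^{-1/2}$ and $v\in\mathbb C^n$ is a unit vector. The Riccati equation gives $A_\star P^{-1}+P^{-1}A_\star^\top+BB^\top\preceq0$, so $W_c\preceq P^{-1}$. Therefore
$$\operatorname{tr}(W_cW_o)\le\operatorname{tr}(P^{-1}W_o)=CYC^*=1 .$$
By Cauchy–Schwarz, the $H_\infty$ norm is at most $2\sqrt n$. Maximizing over $v$ shows that the baseline system has gain at most one from $d$ to $\Omega^{1/2}x$.

The sector bound now gives $\|d\|\le L(C_0|x_{t_0}|+\|d\|)$ on every interval, for a constant $C_0$. Since $L<1$, (2) bounds the cost by a constant times $|x_{t_0}|^2$. Exponential decay follows as in the proof of Theorem 2.

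(ii) The baseline trajectory $e^{A_\star t}\xi$ solves (3) with $w=-\Delta x$. By Theorem 1, the coefficient of $\|w\|$ in (4) may be taken to be $e^{2/5}-1<1/2$. Hence $\|\Delta e^{A_\star t}\xi\|^2\le4\epsilon|\xi|_P^2$. Summing over the columns $\xi$ of $P^{-1/2}$ gives $\operatorname{tr}(\Delta Y\Delta^\top)\le4n\epsilon$. It follows that
$$|\Delta x|^2\le4n\epsilon\,x^\top Y^{-1}x=16n^2\epsilon\,|x|_\Omega^2 .$$
The sector is convex and $4n\sqrt\epsilon\le4/5$, so (i) applies to any switching.

(iii) Use two copies of (12), each of order $n/2$. Let $q=e^{\mathrm i\vartheta}$ with $\vartheta=4\pi/(3n)\le\pi/3$. By Lemma 2, the gaps of $\Delta^q$ and $\Delta^{\bar q}$ tend to
$$\frac{|1-q|^2}{4\cos\vartheta}\le\frac{\vartheta^2}2<\frac9{n^2}.$$
Their average is a real gain acting on each copy, with return difference $(F_q+F_{\bar q})/2$. This function is real on the real axis, equals $-1/2$ at zero, and tends to one at infinity. The average of the two closed-loop matrices $A_1,A_2$ therefore has a positive eigenvalue. For small $\delta>0$, the transition matrix $e^{A_1\delta}e^{A_2\delta}=I+\delta(A_1+A_2)+O(\delta^2)$ then has spectral radius greater than one. ∎
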